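# The Least Possible Hubness: A Sharp Power Law for Popular Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubness is the tendency of a few points of a high-dimensional data set to fill a large part of all nearest-neighbor lists. It is usually attributed to three causes acting together: unimodality, distance concentration, and high intrinsic dimensionality. This paper turns that explanation into a sharp inequality that requires no independence between attributes. For concentrated unimodal data of dimensionality $d$ and intrinsic dimensionality $m$, a fraction $q$ of the points holds at least about $q^{1-m/(2d)}$ of all list entries. For isotropic log-concave distributions we verify the assumptions at all sample sizes from $e^{\alpha d}$ to $(o(d))^{d/4}$, and determine the least possible hubness. At a given intrinsic dimensionality, the limit law of $k$-occurrences in the uniform ball bounds every convex measure of hubness from below. That law is itself scale-free. In particular, throughout the superexponential part of this range, the variance and skewness of $k$-occurrences diverge for every sequence of isotropic log-concave distributions.

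**Keywords:** nearest neighbors, hubness, intrinsic dimensionality, log-concave distributions, power laws

## 1. Introduction

Every point of a data set has exactly $k$ nearest neighbors, but the number $N_k$ of neighbor lists in which a point appears can vary greatly. Radovanović et al. (2010) documented that in high dimensions this number, the *$k$-occurrence*, has a long right tail. They called the points in the tail *hubs*, and argued that hubs are inherent to high-dimensional distributions.

Their explanation has three parts. Distance concentration places the data near a sphere. In unimodal data some points nevertheless lie slightly closer to the center, and are thereby closer to everything else. Finally, the size of the effect depends on the intrinsic dimensionality. The theorem supporting this account compares mean distances in i.i.d. normal data. The passage from mean distances to $N_k$ was left as future work, and the role of intrinsic dimensionality was established only by experiment.

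We prove the explanation and find its exact quantitative form. Let $m$ be the intrinsic dimensionality at the scale of nearest neighbors. Moving a point toward the center by a fraction $\delta$ of its norm multiplies its popularity by about $e^{\delta m/2}$. In a unimodal distribution the same move reduces probability by a factor of at most about $e^{\delta d}$. Together these force a tail at least as heavy as a power law of index $2d/m$. The uniform ball attains this bound. When $m\approx d$, for instance, the most popular 1% of the points must hold 10% of all list entries, and no larger share can be guaranteed.

After reviewing related work in Section 2, we introduce the measures of hubness and solve the case of the ball in Section 3. Section 4 states the lower bounds: a finite-sample inequality for arbitrary densities, a sharp version for log-concave densities, and the main result, Theorem 4. Section 5 gives the proofs and discusses their scope, and Section 6 concludes.

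## 2. Related Work

The classical limit theorems treat one parameter at a time. For i.i.d. coordinates, Newman et al. (1983) and Newman and Rinott (1985) showed that the variance of $N_1$ diverges when first $d$ and then the sample size tends to infinity. In the opposite order the limit does not depend on the density (Henze, 1987), and it is Poisson (Newman and Rinott, 1985; Yao and Simons, 1996). Devroye et al. (2017) proved corresponding results for the measure of Voronoi cells. We let both parameters grow together and allow dependent coordinates.

In machine learning, theoretical accounts have mostly compared expected distances (Radovanović et al., 2010; Shigeto et al., 2015). Aucouturier and Pachet (2008) reported a scale-free distribution of occurrences in audio data, whereas Radovanović et al. (2010) fitted log-normal tails to synthetic data. Low et al. (2013) attributed hubness to boundaries and density gradients on the basis of simulations. They measured it through the most popular fraction of the points, an index that remains in use (Salvy et al., 2026) and whose population version we bound. Expected $k$-occurrences also govern the averaging operator of nearest-neighbor regression (Györfi et al., 2026).

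Our proofs borrow several ideas. The description of unimodality through contractions goes back to Khinchin and to Olshen and Savage (1970). Lemma 9 adapts the midpoint proof that Arias-de-Reyna et al. (1998) gave for the concentration inequality of Gromov and Milman (1987). The range of sample sizes in Theorem 4 rests on recent results in convex geometry, stated in Lemma 8.

## 3. The Extent of Hubness

Let $X_0,\dots,X_n$ be independent points from a distribution $\mu$ with density $f$ on $\mathbb R^d$, under Euclidean distance. Let $N_k$ be the number of other points that have $X_0$ among their $k$ nearest neighbors, so that $\mathrm EN_k=k$. The *popularity* of a position $x$ is
$$h(x)=\mathrm E(N_k\mid X_0=x)/k .$$
The largest *share* of list entries held by a fraction $q$ of the positions is
$$L_k(q)=\sup\{\mathrm E\,\varphi(X_0)h(X_0):\ 0\le\varphi\le1,\ \mathrm E\,\varphi(X_0)\le q\}.$$
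If all positions are equally popular, then $L_k(q)=q$. Selecting points by their realized $N_k$ can only increase the share.

The distribution is *log-concave* if $f=e^{-V}$ with $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ convex. Examples are the normal distributions and the uniform distributions on convex bodies. It is *isotropic* if its mean is zero and its covariance is the identity, as after whitening.

For log-concave $\mu$, put $F_y(s)=\mu\{x:\|x-y\|^2\le s\}$. For $0<u<1$, let $B_y(u)$ be the ball around $y$ of mass $u$, and let $s_y(u)$ be its squared radius. The *intrinsic dimensionality* at this scale is
$$m_y(u)=2s\,(\log F_y)'(s)\quad\text{at } s=s_y(u),$$
using the right derivative. This is the exponent with which mass grows in the radius (Houle, 2017), the quantity targeted by the estimator of Levina and Bickel (2005).

In asymptotic statements $d\to\infty$ and $n=n(d)\to\infty$, the distribution depends on $d$, and $k$ is fixed. The letters $X,Y$ denote points with law $\mu$. We say that the data have *relative intrinsic dimensionality at least $\rho$* if
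$$\Pr\big(m_Y(z/n)\ge\rho'd\big)\to1\qquad\text{for all fixed } z>0 \text{ and } \rho'<\rho .$$
Constants $c,C>0$ may change from line to line.

### 3.1 A Motivating Example

For $0\le\rho\le1$ and a standard exponential variable $\xi$, define
$$\Lambda_\rho=(1-\rho/2)\,e^{\rho\xi/2}.$$
This variable has mean 1, and for $\rho>0$ it is Pareto with index $2/\rho$. Let $\Pi_{k,\rho}$ be Poisson with random mean $k\Lambda_\rho$.

**Theorem 1** *Let $\mu$ be uniform on the unit ball. Suppose that $n^{4/d}/d\to0$ and $n^{-2/d}\to1-a^2$ with $a\in[0,1]$, and put $\rho=2a/(1+a)$. Then $m_Y(z/n)/d\to\rho$ in probability for every $z>0$, and*
$$\mathrm E\,\big|h(X_0)-(1-\rho/2)\|X_0\|^{-\rho d/2}\big|\to0,\qquad L_k(q)\to q^{1-\rho/2}.$$
*If $a>0$, then $N_k$ converges in distribution to $\Pi_{k,\rho}$.*

A constant density therefore already produces a scale-free neighbor graph. For $\rho=1$ we have $\Pr(\Pi_{k,1}=j)\sim k^2/(2j^3)$, the exponent familiar from preferential attachment (Barabási and Albert, 1999).

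Positive $\rho$ formally requires exponential sample size, but $\rho$ decays slowly, like $\sqrt{(\log n)/d}$. For $n=10^4$ and $d=20,100,1000$, the formula gives $\rho\approx0.87,\ 0.58,\ 0.24$.

## 4. The Origins of Unavoidable Hubness

This section shows that the ball is the most favorable case. Section 4.1 isolates the mechanism, Section 4.2 sharpens it for log-concave data, and Section 4.3 removes the assumptions on concentration and intrinsic dimensionality.

### 4.1 The Mechanism in Finite Samples

Let $r_j$ be the distance from a data point to its $j$th nearest neighbor.

**Theorem 2** *Let $f$ be any density. Let $1\le k<K\le n$, let $\lambda,\eta,q\in(0,1)$, and let $D,w,m>0$. Assume that*

1. *with probability at least $1-\varepsilon$, both $\big|\|X\|^2-D\big|\le w$ and $\lambda^df(\lambda X)\ge qf(X)$;*
2. *with probability at least $1-\varepsilon'$, both $2w+(1-\lambda)D\le\eta r_K^2$ and $r_K\le(K/k)^{1/m}r_k$;*
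3. *$K\le k\exp\big((1-\lambda)(1-\eta)m/2\big)$.*

*Then, with $b=qK/k$,*
$$L_k(q)+b\,L_K(\varepsilon)\ge b\,(1-\varepsilon-\varepsilon').$$
*In particular, if $\varepsilon\le q$, then $\max\{L_k(q),L_K(q)\}\ge(1-\varepsilon-\varepsilon')\,b/(1+b)$.*

The conditions on $w$ express distance concentration: squared norms vary by less than squared neighbor distances. The condition on $r_K/r_k$ says that the expansion dimension (Karger and Ruhl, 2002) is at least $m$.

If $f$ is *unimodal*, meaning nonincreasing along rays from the origin, the density condition always holds with $\lambda=q^{1/d}$. Then $1-\lambda\approx\log(1/q)/d$, and for small $\eta$ the largest admissible $K$ gives $b\approx q^{1-m/(2d)}$.

Particular densities allow stronger contraction. For centered normal data and small $q$, one can take $1-\lambda$ of order $\sqrt{\log(1/q)/d}$. Then $\log(b/q)$ is of order $m\sqrt{\log(1/q)/d}$, the form characteristic of a log-normal tail. Both tail shapes mentioned in Section 2 thus arise as lower bounds from one mechanism.

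### 4.2 Log-Concave Data

Theorem 2 locates hubs at one of two neighborhood sizes. Log-concavity gives the sharp bound at every fixed size, with no restriction on the covariance beyond concentration.

**Theorem 3** *Let $\mu$ be log-concave with mean zero, scaled so that $\mathrm E\|X\|^2=d$. Suppose there are constants $c,C$ and a sequence $\ell\to\infty$ such that $\operatorname{Var}\|X\|^2=o(\ell^2)$ and, for every $z>0$,*
$$\Pr\big(c\ell\le s_Y(z/n)\le C\ell\big)\to1. \tag{1}$$
*If the relative intrinsic dimensionality is at least $\rho\in(0,1]$, then for all $k$ and $q\in(0,1)$,*
$$\liminf L_k(q)\ge q^{1-\rho/2}.$$

### 4.3 The Extremal Role of the Ball

**Theorem 4** *Let $\mu$ be isotropic and log-concave. Suppose that $n\ge e^{\alpha d}$ for a fixed $\alpha>0$, and that $n^{4/d}/d\to0$.*

*(a) The relative intrinsic dimensionality is at least $\max\{c\min(\alpha,1),\,1-C/\sqrt\alpha\}$, where $c,C$ are universal.*

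*(b) If it is at least $\rho\in(0,1]$, then for every $k$ and every convex function $g$ on the nonnegative integers,*
$$\liminf \mathrm E\,g(N_k)\ \ge\ \mathrm E\,g(\Pi_{k,\rho}).$$

By Theorem 1, the law on the right is the limit for the ball with the same intrinsic dimensionality. When $n^{1/d}\to\infty$, part (a) gives $\rho=1$, so it is also the limit for the ball with the same $n$ and $d$.

**Corollary 5** *In the setting of Theorem 4, the skewness of $N_k$ tends to infinity whenever $\alpha$ exceeds a universal constant. If $n^{1/d}\to\infty$, then moreover*
$$\operatorname{Var}N_k\to\infty,\qquad\liminf L_k(q)\ge\sqrt q,\qquad\liminf\Pr(N_1=0)\ge\int_{1/2}^\infty\frac{e^{-x}}{2x^3}\,dx\approx0.443 .$$

## 5. Proofs and Discussion

Sections 5.1–5.3 prove Theorems 2–4 in order. Section 5.4 treats the ball, and Section 5.5 discusses the assumptions.

### 5.1 Proof of Theorem 2

#### 5.1.1 Shares and Contractions

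We begin with two elementary facts. Write $\nu_{y,u}$ for $\mu$ conditioned on $B_y(u)$, and $\nu(\varphi)$ for $\int\varphi\,d\nu$.

**Lemma 6** *Let $X^*$ be chosen uniformly among the $k$ nearest neighbors of $Y=X_1$. Then $X^*$ has density $h$ with respect to $\mu$. If $\mu$ is log-concave and $k<n$, then for $\varphi\ge0$,*
$$\mathrm E\,\varphi(X_0)h(X_0)=\mathrm E\,\nu_{Y,U}(\varphi),$$
*where $U$ is independent of $Y$, and the density of $nU$ converges pointwise to $z^ke^{-z}/k!$.*

**Proof** By exchangeability, both $\mathrm E\varphi(X^*)$ and $\mathrm E\varphi(X_0)h(X_0)$ equal
$$\tfrac nk\,\mathrm E\big[\varphi(X_0);\ X_0\text{ is among the $k$ nearest neighbors of }Y\big].$$
Given $Y$, the $n$ variables $F_Y(\|X_j-Y\|^2)$, $j\ne1$, are independent and uniform. Their $(k+1)$st smallest value $U$ has the $\mathrm{Beta}(k+1,n-k)$ law. Given $(Y,U)$, the point $X^*$ has law $\nu_{Y,U}$. ∎

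**Lemma 7** *Suppose that $\lambda^df(\lambda x)\ge qf(x)>0$ on a measurable set $T$. There is a function $0\le\varphi\le1$ such that, for all measurable $A$,*
$$\int_A\varphi\,d\mu=q\,\mu\{x\in T:\lambda x\in A\}.$$

**Proof** Put $\varphi(\lambda x)=qf(x)/(\lambda^df(\lambda x))$ for $x\in T$, put $\varphi=0$ outside $\lambda T$, and change variables. ∎

#### 5.1.2 Moving a Neighbor Inward

The geometry is contained in the identity
$$\|\lambda x-y\|^2=\lambda\|x-y\|^2+(1-\lambda)\big(\|y\|^2-\lambda\|x\|^2\big). \tag{2}$$

**Proof of Theorem 2** Let $T$ be the set of points of positive density that satisfy the inequalities in assumption 1, and take $\varphi$ from Lemma 7. Let $Y=X_1$. Let $\mathcal E$ be the event that $Y\in T$ and that the neighbor distances of $Y$ satisfy the inequalities in assumption 2.

Suppose that $\mathcal E$ holds and that $X_0\in T$ is among the $K$ nearest neighbors of $Y$. Then $\|Y\|^2-\lambda\|X_0\|^2\le2w+(1-\lambda)D\le\eta r_K^2$. By Equation 2 and assumption 3,
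$$\|\lambda X_0-Y\|^2\le\big(1-(1-\lambda)(1-\eta)\big)r_K^2<(k/K)^{2/m}r_K^2\le r_k^2 .$$
Hence $\lambda X_0$, substituted for $X_0$, is among the $k$ nearest neighbors of $Y$. Applying Lemma 7 conditionally on $X_1,\dots,X_n$ gives
$$L_k(q)\ge\tfrac nk\,q\,\Pr\big(\mathcal E,\ X_0\in T,\ X_0\text{ is among the $K$ nearest neighbors of }Y\big).$$
By exchangeability the right side equals $b\Pr(\mathcal E,\,X^*\in T)$, where $X^*$ is uniform among these $K$ neighbors. Finally, $\Pr(\mathcal E)\ge1-\varepsilon-\varepsilon'$, and $\Pr(X^*\notin T)\le L_K(\varepsilon)$ by Lemma 6. ∎

### 5.2 Proof of Theorem 3

#### 5.2.1 Results on Log-Concave Distributions

We use the following known results.

**Lemma 8** *Let $X$ have a log-concave density $f=e^{-V}$ on $\mathbb R^d$.*

*(a) (Prékopa, 1973) For Borel sets $A,B$ and $0<t<1$, $\mu((1-t)A+tB)\ge\mu(A)^{1-t}\mu(B)^t$. Marginals and convolutions of log-concave densities are log-concave.*

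*(b) (Fradelizi et al., 2016) $\operatorname{Var}V(X)\le d$.*

*(c) (Lovász and Vempala, 2007) If $d=1$, then $f\le(\operatorname{Var}X)^{-1/2}$.*

*If $X$ is also isotropic and $d\ge2$, the following hold with a universal $C$.*

*(d) (Klartag and Lehec, 2025a, building on Guan, 2024) $\sup f\le C^d$.*

*(e) (Klartag and Lehec, 2025b) $\operatorname{Var}\|X\|^2\le Cd$.*

*(f) (Klartag, 2023) $\operatorname{Var}\psi(X)\le C\log d\cdot\mathrm E\|\nabla\psi(X)\|^2$ for locally Lipschitz $\psi$.*

**Lemma 9** *Let $\mu$ be log-concave, $s=s_y(u)$ and $m=m_y(u)$. Then $\log F_y$ is concave, and*
$$F_y(s-\tau)\le u\,e^{-m\tau/(2s)}\qquad(\tau\ge0). \tag{3}$$
*If sets $A,A'$ are at distance at least $\Delta$, then $\nu_{y,u}(A)\,\nu_{y,u}(A')\le e^{-m\Delta^2/(4s)}$.*

**Proof** Concavity follows from Lemma 8(a) and the convexity of $\|x-y\|^2$. Equation 3 is the tangent-line bound. By the parallelogram identity, midpoints of $A\cap B_y(u)$ and $A'\cap B_y(u)$ lie within squared distance $s-\Delta^2/4$ of $y$. Now apply Lemma 8(a) and Equation 3. ∎

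#### 5.2.2 A Dichotomy for Each Point

We show that the neighbors of a typical point either can be moved inward, or almost all lie in one fixed set of vanishing mass.

**Proof of Theorem 3** Fix $q,\delta\in(0,1)$, $0<\rho'<\rho$ and $1<\kappa<q^{-\rho'/2}$. Let $\lambda=q^{1/d}$, so that $(1-\lambda)d\to\log(1/q)$. Choose $w=o(\ell)$ with $w^2/(\ell+\operatorname{Var}\|X\|^2)\to\infty$. Put $v=d^{3/4}$ and $\bar V=\mathrm EV(X)$, and define
$$W=\{\|x\|^2<d-w\}\cup\{V<\bar V-v\},$$
$$T=\{\|x\|^2\ge d-2w\}\cap\{\bar V-2v\le V<\infty\}.$$
Chebyshev's inequality and Lemma 8(b) give $\mu(W)\to0$.

By Jensen's inequality $V(0)\le\bar V$. Convexity then gives $V(\lambda x)\le V(x)+2v(1-\lambda)$ on $T$. So Lemma 7 applies with $\theta q$ in place of $q$, where $\theta=e^{-2v(1-\lambda)}\to1$. Let $\varphi$ be the resulting function, and put $\tilde\varphi=\max(\varphi,1_W)$. Then $\mu(\tilde\varphi)\le q+o(1)$.

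Fix $z>0$ and let $u=z/n$. With probability tending to one, $Y$ is a point $y$ satisfying
$$\|y\|^2\le d+w,\qquad s:=s_y(\kappa u)\in[c\ell,C\ell],\qquad m_y(\kappa u)\ge\rho'd .$$
The estimates below are uniform over such $y$. Write $\nu=\nu_{y,\kappa u}$, and note that $\nu_{y,u}\le\kappa\nu$.

*Case 1: $\nu(T)\ge1-\delta$.* For $x\in T\cap B_y(\kappa u)$, Equation 2 gives
$$\|\lambda x-y\|^2\le\lambda s+(1-\lambda)\big(3w+(1-\lambda)d\big)=s-(1-o(1))(1-\lambda)s .$$
By Equation 3, the ball around $y$ with this squared radius has mass at most $\kappa u\,q^{\rho'/2-o(1)}\le u$. Thus $\lambda x\in B_y(u)$, and Lemma 7 yields $\nu_{y,u}(\varphi)\ge\theta q\kappa(1-\delta)$.

*Case 2: $\nu(T)<1-\delta$.* One of the sets $\{\|x\|^2<d-2w\}$ and $\{V<\bar V-2v\}$ has $\nu$-measure at least $\delta/2$.

The first set is at distance at least $w/(2\sqrt d)$ from $\{\|x\|^2\ge d-w\}$. If its measure is at least $\delta/2$, Lemma 9 gives
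$$\nu\{\|x\|^2\ge d-w\}\le\tfrac2\delta\,e^{-\rho'w^2/(16C\ell)}\to0 .$$
Otherwise, apply Lemma 8(b) to the log-concave measure $\nu$. It gives
$$d\ge\operatorname{Var}_\nu V\ge\tfrac\delta2\,v^2\,\nu\{V\ge\bar V-v\},$$
so $\nu\{V\ge\bar V-v\}\to0$. Either way $\nu(W)\to1$, and hence $\nu_{y,u}(W)\to1$.

Since $q\kappa<1$, both cases give $\nu_{y,u}(\tilde\varphi)\ge q\kappa(1-\delta)-o(1)$. The function $\tilde\varphi$ depends on neither $y$ nor $z$. Lemma 6 and Fatou's lemma therefore give $\liminf L_k(q')\ge q\kappa(1-\delta)$ for every $q'>q$. Let $\delta\downarrow0$, $\kappa\uparrow q^{-\rho'/2}$, $\rho'\uparrow\rho$ and $q\uparrow q'$. ∎

### 5.3 Proof of Theorem 4

Throughout this section $\mu$ is isotropic and log-concave, and
$$\ell=d\,n^{-2/d}.$$
The condition $n^{4/d}/d\to0$ is equivalent to $\ell/\sqrt d\to\infty$. We use the bound $\omega_d\le(2\pi e/d)^{d/2}$ for the volume of the unit ball.

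#### 5.3.1 The Scale of Neighbor Distances

**Lemma 10** *Equation 1 holds with universal constants. For fixed $z$ and large $d$, its lower bound holds at every $y$.*

**Proof** Let $u=z/n$. Lemma 8(d) gives $u\le C^d\omega_d\,s_y(u)^{d/2}$, which proves the lower bound.

By Lemma 8(e) we may restrict attention to $\|y\|^2\le2d$. Markov's inequality then gives
$$F_y(6d)\ge1/2. \tag{4}$$
Put $r=18\sqrt\ell$. If $r^2\ge6d$, Equation 4 gives $s_y(u)\le r^2$. Otherwise, cover $\{\|y\|^2\le2d\}$ by balls of radius $r/2$, using at most
$$(1+4\sqrt{2d}/r)^d\le(9\sqrt d/r)^d=2^{-d}n$$
of them. If $s_y(u)>r^2$, each covering ball containing $y$ has mass less than $u$. Such points $y$ therefore have total mass at most $z2^{-d}$. ∎

#### 5.3.2 Intrinsic Dimensionality

We compare scales by Gaussian smoothing. Let $e^{-V_t}$ be the density of $Y_t=Y+\sqrt t\,Z$, where $Z$ is an independent standard normal vector.

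**Lemma 11** *Let $0<t\le1/2$ and $t/2\le t'\le t$, and put $G=V_t(Y)-V_{t'}(Y)$. Then*
$$\mathrm EG\le\frac{Cd}{\log(1/t)},\qquad\operatorname{Var}G\le\frac{Cd\log d}{t}.$$

**Proof** Lemma 8(a) and the formula $\nabla^2V_t(x)=I/t-\operatorname{Cov}(Y\mid Y_t=x)/t^2$ give $0\preceq\nabla^2V_t\preceq I/t$. Let
$$H(t)=\mathrm EV_t(Y_t),\qquad J(t)=\mathrm E\|\nabla V_t(Y_t)\|^2=\mathrm E\operatorname{tr}\nabla^2V_t(Y_t)\le d/t$$
be the entropy and Fisher information. The standard heat-flow identities (see Villani, 2000) are
$$H'=J/2,\qquad J'=-\mathrm E\operatorname{tr}\big[(\nabla^2V_t(Y_t))^2\big].$$
Hence $J'\ge-J/t$, so $tJ(t)$ is nondecreasing. It follows that
$$\tfrac12\,tJ(t)\log(1/t)\le H(1)-H(t)\le\tfrac d2\log(4\pi e)+\log\sup f\le Cd .$$

Convexity of $V_t$ gives $\mathrm EV_t(Y)\le H(t)$. Together with Gaussian integration by parts, it also gives
$$\mathrm EV_t(Y)\ge H(t)-\sqrt t\,\mathrm E\langle\nabla V_t(Y_t),Z\rangle=H(t)-tJ(t).$$
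Therefore $\mathrm EG\le H(t)-H(t')+t'J(t')\le2tJ(t)$, which proves the first claim.

Since $\nabla V_t$ is $1/t$-Lipschitz, $\mathrm E\|\nabla V_t(Y)\|^2\le2J(t)+2d/t\le4d/t$, and likewise for $t'$. Lemma 8(f) proves the second claim. ∎

**Lemma 12** *Part (a) of Theorem 4 holds.*

**Proof** Fix $z>0$ and put $u=z/n$. First let $\alpha\ge\alpha_0$, and put $\delta=C_1/\sqrt\alpha\le1/2$. Here $C_1$, and then $\alpha_0$, are sufficiently large universal constants.

The map $y\mapsto\sqrt{s_y(u)}$ is 1-Lipschitz, and $\ell/\log d\to\infty$. By Lemmas 8(f) and 10, there is a deterministic $s_*\in[c\ell,C\ell]$ with $s_Y(u)/s_*\to1$ in probability. Put
$$t=\frac{s_*}{(1-\delta)d},\qquad t'=\frac t{1+\delta}.$$
Then $\log(1/t)\ge\alpha$ and $t\sqrt d\to\infty$. By Lemma 11, with probability tending to one,
$$G\le Cd/\alpha+o(d)\le\delta^2d/8. \tag{5}$$

Consider $y$ with $s:=s_y(u)=(1+o(1))s_*$, and suppose that $m_y(u)<s/t$. The concave function $\log F_y(\sigma)-\sigma/(2t)$ then has negative right derivative at $s$. It therefore attains its maximum, say $\log M$, at some $\sigma_0\le s$. Define
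$$Z_t=\int e^{-\|x-y\|^2/(2t)}\,d\mu(x)=(2\pi t)^{d/2}e^{-V_t(y)} .$$
Integration by parts gives
$$Z_t=\int_0^\infty F_y(2tv)e^{-v}\,dv\le\int_0^\infty\min(M,e^{-v})\,dv=M\big(1+\log(1/M)\big).$$
Since $M\ge ue^{-s/(2t)}$, we have $\log(1/M)=O(d\log d)$. On the other hand,
$$Z_{t'}\ge F_y(\sigma_0)e^{-\sigma_0/(2t')}\ge Me^{-\delta s/(2t)}.$$
Combining these bounds,
$$\begin{aligned}
V_t(y)-V_{t'}(y)&=\tfrac d2\log(1+\delta)+\log(Z_{t'}/Z_t)\\
&\ge\tfrac d2\big(\log(1+\delta)-\delta(1-\delta)\big)-o(d)\ \ge\ \delta^2d/4-o(d).
\end{aligned}$$
This is incompatible with Equation 5. Hence $m_Y(u)\ge s_Y(u)/t=(1-\delta-o(1))d$ with probability tending to one.

Now let $\alpha<\alpha_0$. Along the dimensions with $n\ge e^{\alpha_0d}$, the preceding argument gives relative intrinsic dimensionality at least $1/2$. Along the others, Equation 4, concavity and Lemma 10 give, for $\|y\|^2\le2d$,
$$m_y(u)\ge2s_y(u)\,\frac{\log(1/(2u))}{6d}\ge c\,n^{-2/d}\log n\ge c\,e^{-2\alpha_0}\alpha d .$$
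Adjusting the universal constants completes the proof. ∎

#### 5.3.3 Poisson Approximation

In this section we assume relative intrinsic dimensionality at least $\rho>0$. Fix $K\ge1$ and write $B(y)=B_y(K/n)$. Call $y$ *regular* if $s_y(K/n)\le C\ell$ and $m_y(K/n)\ge\rho d/2$. Then $Y$ is regular with probability tending to one.

**Lemma 13** *For every $\delta\in(0,1)$, uniformly over regular $y$,*
$$n\,\mu\big\{y'\text{ regular}:\ \mu(B(y)\cap B(y'))\ge\delta K/n\big\}\to0 .$$

**Proof** By Equation 3 there is $\tau=C_1n^{-2/d}$, with $C_1$ depending only on $\delta$ and $\rho$, such that reducing the squared radius of a regular point's ball by $\tau$ leaves mass at most $\delta K/(4n)$.

Let $y'$ belong to the displayed set, and let $\nu=\nu_{y,K/n}$ have covariance $\Gamma$. With $\nu$-probability at least $\delta/2$, both $\|x-y\|^2$ and $\|x-y'\|^2$ lie within $\tau$ below the respective squared radii. On this event $\langle x,y'-y\rangle$ lies in a fixed interval of length $\tau$. Lemma 8(a, c) therefore gives
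$$(y'-y)^{\mathsf T}\Gamma(y'-y)\le(2\tau/\delta)^2 .$$

The density of $\nu$ is at most $n\sup f$. Since normal distributions maximize entropy at given covariance, $(\det\Gamma)^{-1/2}\le(2\pi e)^{d/2}\,n\sup f$. Thus $n$ times the mass of the above ellipsoid is at most
$$n^2(\sup f)^2(2\pi e)^{d/2}\,\omega_d\,(2\tau/\delta)^d\le(C_2/\sqrt d)^d\to0 .\qquad∎$$

**Lemma 14** *For every $i\ge0$,*
$$\Pr(N_k=i)-\mathrm E\big[e^{-kh(X_0)}(kh(X_0))^i/i!\big]\to0 .$$

**Proof** Let $R(x)=\{y\text{ regular}:x\in B(y)\}$. Let $N'$ count the points of $R(X_0)$ that have $X_0$ among their $k$ nearest neighbors. With $\Psi(u)=\Pr(\mathrm{Bin}(n-1,u)<k)$, its conditional mean given $X_0=x$ is
$$\beta(x)=n\int_{R(x)}\Psi\big(F_y(\|x-y\|^2)\big)\,d\mu(y).$$
We have $N'\le N_k$, $\beta\le kh$, and
$$\mathrm EN'\to\int_0^K\Pr(\mathrm{Poisson}(z)<k)\,dz ,$$
which tends to $k$ as $K\to\infty$. It therefore suffices to prove the claim for $N'$ and $\beta$, with $K$ fixed. Since $\mathrm E\,n\mu(R(X_0))\le K$, Markov's inequality lets us restrict to $X_0\in A=\{x:n\mu(R(x))\le M\}$ for a large fixed $M$.

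Given $X_0=x$, the $j$th factorial moment of $N'$ is
$$n(n-1)\cdots(n-j+1)\int_{R(x)^j}P(y_1,\dots,y_j)\,d\mu^j .$$
Here $P$ is the conditional probability that data points at $y_1,\dots,y_j$ all have $x$ among their $k$ nearest neighbors. Define
$$\chi(y,y')=1\{y'\in B(y)\}+n\,\mu(B(y)\cap B(y')).$$
We claim that
$$\Big|P-\prod_a\Psi\big(F_{y_a}(\|x-y_a\|^2)\big)\Big|\le C_j\sum_{a\ne b}\chi(y_a,y_b)+O(1/n).$$
This is trivial if some $y_b$ lies in $B(y_a)$ with $a\ne b$. Otherwise, consider the balls with centers $y_a$ and radii $\|x-y_a\|$, and delete their pairwise intersections. The sum on the right bounds the resulting error. The other $n-j$ points now fall into disjoint sets of mass at most $K/n$, so their counts are within $O(1/n)$ of independent Poisson variables in total variation. This proves the claim.

For $x\in A$, the $j$th factorial moment thus differs from $\beta(x)^j$ by at most $C_{j,M}\,e(x)+o(1)$, where
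$$e(x)=n^2\iint_{R(x)^2}\chi\,d\mu\,d\mu .$$
We bound $\int_Ae\,d\mu$ in three parts.

- Pairs whose balls overlap in mass at least $\delta K/n$ contribute $o(1)$. To see this, integrate over $x$ first, use $\chi\le1+K$, and apply Lemma 13.
- For the remaining pairs, the first term of $\chi$ contributes at most $n^2(\delta K/n)(K/n)=\delta K^2$.
- For the same pairs, the second term contributes at most $\delta KM^2$.

As $\delta$ is arbitrary, $\int_Ae\,d\mu\to0$. On $A$, both the $j$th factorial moment and $\beta^j$ are at most $M^j$. The inclusion–exclusion formula for $\Pr(N'=i\mid X_0)$ and dominated convergence finish the proof. ∎

#### 5.3.4 The Main Result

**Proof of Theorem 4** Part (a) is Lemma 12. For part (b), Lemmas 8(e) and 10 verify the assumptions of Theorem 3. For $b\ge0$ we have $\mathrm E(h(X_0)-b)_+\ge L_k(q)-bq$. Hence
$$\liminf\mathrm E(h(X_0)-b)_+\ge\sup_{0<q<1}\big(q^{1-\rho/2}-bq\big)=\mathrm E(\Lambda_\rho-b)_+ . \tag{6}$$
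The equality holds because the top fraction $q$ of the values of $\Lambda_\rho$ contributes $q^{1-\rho/2}$ to its mean.

For $j\ge1$, let $\Phi_j(x)=\mathrm E\,(j-\mathrm{Poisson}(kx))_+$. Then $\Phi_j''(x)=k^2\Pr(\mathrm{Poisson}(kx)=j-1)\ge0$, and
$$\Phi_j(x)=\Phi_j(0)+\Phi_j'(0)x+\int_0^\infty(x-b)_+\Phi_j''(b)\,db .$$
Both $h(X_0)$ and $\Lambda_\rho$ have mean 1. Lemma 14, Equation 6 and Fatou's lemma therefore give
$$\liminf\mathrm E(j-N_k)_+=\liminf\mathrm E\,\Phi_j(h(X_0))\ge\mathrm E\,\Phi_j(\Lambda_\rho)=\mathrm E(j-\Pi_{k,\rho})_+ .$$
Since $N_k$ and $\Pi_{k,\rho}$ both have mean $k$, the same inequality holds for the function $(\cdot-j)_+$. Every convex $g$ on the nonnegative integers is an affine function plus $\sum_{j\ge1}c_j(\cdot-j)_+$ with $c_j\ge0$. Another application of Fatou's lemma proves (b). ∎

**Proof of Corollary 5** We have $\mathrm E\,\Pi_{k,\rho}^p\ge k^p\,\mathrm E\Lambda_\rho^p=\infty$ for $p\ge2/\rho$. For large $\alpha$, part (a) permits $\rho=2/3$, so $M_3=\mathrm EN_k^3\to\infty$. By the Cauchy–Schwarz inequality, $\mathrm EN_k^2\le\sqrt{kM_3}$. The skewness is therefore eventually at least
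$$\frac{M_3-3k\sqrt{kM_3}}{(kM_3)^{3/4}}\to\infty .$$
If $n^{1/d}\to\infty$, we may take $\rho=1$. Apply Theorem 3, and Theorem 4 with $g(x)=x^2$ and $g(x)=(1-x)_+$. ∎

### 5.4 Proof of Theorem 1

Let $S$ be the squared distance between two independent uniform unit vectors, and let $Q$ be its distribution function. The density of $S$ is proportional to $(s(4-s))^{(d-3)/2}$ on $[0,4]$. By Laplace's method,
$$Q(\sigma)^{2/d}\to\sigma(4-\sigma)/4\qquad(0<\sigma\le2). \tag{7}$$

Let $s=s_d\le2$ be any sequence with $s\to\sigma$ and $ds\to\infty$, and put $\gamma=(2-\sigma)/(4-\sigma)\le1/2$. A change of variables gives
$$\frac{Q(se^{v/d})}{Q(s)}=\mathrm E\left[e^{v(d-1)/(2d)}\left(\frac{(4-Se^{v/d})_+}{4-S}\right)^{(d-3)/2}\ \middle|\ S\le s\right].$$
For $v\ge0$ this is at most $e^{v/2}$. By Equation 7, the conditional law of $S$ concentrates at $\sigma$. The ratio therefore converges to $e^{\gamma v}$, locally uniformly in $v$.

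Write $\|x\|=e^{-\xi/d}$ and $\|y\|=e^{-\zeta/d}$. Under $\mu$, the variable $\xi$ is standard exponential and independent of the direction. For fixed norms and a uniform relative direction, the probability that $\|x-y\|^2\le s$ is
$$P_{\xi,\zeta}(s)=Q\left(\frac{s-(\|x\|-\|y\|)^2}{\|x\|\,\|y\|}\right).$$
For fixed $\xi,\zeta$ we have $(\|x\|-\|y\|)^2=O(d^{-2})=o(s/d)$. Consequently
$$\frac{P_{\xi,\zeta}(se^{v/d})}{Q(s)}\to e^{\gamma(v+\xi+\zeta)},\qquad\frac{F_y(se^{v/d})}{Q(s)}\to\frac{e^{\gamma(v+\zeta)}}{1-\gamma}. \tag{8}$$
The second limit follows by integrating the first over $\xi$, with dominating function $e^{(|v|+\xi+\zeta)/2}$.

Taking $s$ constant shows that Equation 7 also holds for $F_y$, and that $F_y(2)\to1/2$. Hence $s_y(z/n)$ is eventually at most 2 and tends to $2(1-a)$. The volume bound $F_y(s)\le s^{d/2}$ gives $d\,s_y(z/n)\to\infty$. We may thus use Equation 8 with $s=s_y(z/n)$, for which $\gamma=a/(1+a)=\rho/2$.

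The concave functions $v\mapsto\log\big(F_y(s(1+v/d))/F_y(s)\big)$ converge to $\gamma v$, so their right derivatives at zero converge to $\gamma$. These derivatives equal $m_y(z/n)/(2d)$, which proves the first claim.

By Lemma 6, $h(x)=\mathrm E\big[P_{\xi,\zeta}(s_Y(U))/U\big]$, where $\zeta=-d\log\|Y\|$. Equation 8 shows that for fixed $\zeta$ and $nU=z$, the integrand tends to $(1-\gamma)e^{\gamma\xi}$. By Fatou's lemma, $\liminf h\ge(1-\gamma)e^{\gamma\xi}$ for every $\xi$. Both $h$ and this limit have mean 1 under the exponential law, so Scheffé's argument gives convergence in $L^1$. The limit of $L_k(q)$ follows.

Finally, the ball is isotropic after rescaling. For $a>0$, Lemma 14 gives the limit law of $N_k$. ∎

### 5.5 Discussion

#### 5.5.1 The Role of the Assumptions

Each of the three proposed causes of hubness is needed.

- *Unimodality.* Uniform data on a sphere are concentrated and have high intrinsic dimensionality, yet $h\equiv1$ by symmetry.
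- *Intrinsic dimensionality.* The ball with $\log n=o(d)$ is unimodal and concentrated, but Theorem 1 gives $\rho=0$ and $h\to1$. No nontrivial bound on $L_k(q)$ at fixed $q$ can therefore hold for all isotropic log-concave distributions at subexponential sample sizes.
- *Concentration.* If $n$ grows fast enough, squared neighbor distances fall below the fluctuation of squared norms, and the Poisson limit of Section 2 takes over. Theorem 4 shows that no isotropic log-concave distribution reaches that limit while $e^{\alpha d}\le n\le(o(d))^{d/4}$.

#### 5.5.2 Hubness and Intrinsic Dimensionality

Radovanović et al. (2010) asked whether hubness can be used to estimate intrinsic dimensionality. Under the assumptions of Theorem 3, it gives the one-sided estimate
$$\rho\le\liminf\frac{2\log(L_k(q)/q)}{\log(1/q)},$$
which is exact for the ball.

Our bounds do not say that every log-concave distribution has a power-law tail. They also allow the more extreme behavior found by Newman et al. (1983), in which a vanishing fraction of the points takes almost all list entries.

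## 6. Conclusion

Unimodality, concentration and intrinsic dimensionality together force hubness, with no independence assumption. For log-concave data the unavoidable amount is described by a power law of index $2d/m$, attained by the uniform ball. The argument treats a boundary and a smooth density gradient alike, since both allow a point to move inward at a bounded cost in probability.

Three questions remain open. When $n=e^{\alpha d}$ with fixed $\alpha$, we proved that the ball is extremal at equal intrinsic dimensionality, and we do not know whether it is also extremal at equal sample size. We have not treated overlapping mixtures, where each component has its own center. Finally, Equation 2 is specific to Euclidean distance, and the corresponding exponent for other norms is unknown to us.
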